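# Near-Optimal Algorithms for U-statistics of Any Degree under Spectral Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A U-statistic of degree $q$ averages about $N^q$ kernel values. Its usual divide-and-conquer and incomplete versions generally need on the order of $\varepsilon^{-2}$ values to reach root mean squared error $\varepsilon$, which is at least quadratic in $N$ for degenerate problems. We determine, up to logarithmic factors, how many values are needed in the worst case. The kernel is bounded and accessible only through evaluations, and its one-variable sections can be approximated from $m$ functions with mean squared error $m^{-\beta}$. For fixed $q\ge2$ and $\beta>0$, and $N^{-q/2}\le\varepsilon\le N^{-1/2}$, the answer is

$$\max\left\{(N^\beta/\varepsilon^2)^{1/(1+\beta)},\ \varepsilon^{-2q/(q+\beta)},\ \varepsilon^{-2(1+\beta)/(1+2\beta)}\right\}.$$

The lower bound covers all adaptive algorithms. It also applies to estimating the population mean over the problems whose complete U-statistic has standard deviation at most $\varepsilon$. For $q\ge3$ and $\varepsilon\ge1/N$, our algorithm attains the same bound in running time. As an application, for smooth, strongly convex empirical risk minimization in fixed dimension with gradients in this class, we reproduce the global U-estimator to within $o_{\mathbb P}(1/N)$ from a subquadratic number of gradient evaluations.

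## 1. Introduction

Ranking, metric learning and many nonparametric tests are based on averages over all $q$-tuples of $N$ observations. Chen, Wan, Zhang and Zhou (2023) reduce the cost of minimizing such an average by splitting the sample among $K$ machines and keeping only the pairs within each machine. Their estimators are efficient when the gradient kernel is non-degenerate. When it is degenerate, their Remark 10 shows that the variance is multiplied by $K$. Their Remark 2 raises the case of general degree. Together, these remarks lead to the question of how much computation the accuracy of a complete U-statistic requires.

Choosing a better set of tuples in advance does not remove the loss. Suppose that the top term of the Hoeffding decomposition has variance $\sigma_q^2>0$. The top terms of different subsets are uncorrelated with each other and with all lower terms. Any average of $Q$ kernel values with data-independent tuples and weights therefore has variance at least $\sigma_q^2/Q$. Matching a degenerate U-statistic, whose variance is $O(N^{-2})$, then takes at least order $N^2$ evaluations.

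We show that data-dependent tuples and weights give a polynomial saving whenever the kernel has polynomial spectral decay, and we find the best possible saving. The optimal cost is the largest of three terms. They correspond to locating every observation in a low-dimensional space, integrating the kernel on that space, and finding rare sets on which the kernel is large.

One consequence concerns kernels whose sections lie in a ball of a reproducing kernel Hilbert space with bounded kernel. The algorithm need not know this space, and the dimension of the data is irrelevant. For every $q\ge3$, accuracy $1/N$ costs $N^{2q/(q+1)}$ operations up to logarithms, and no algorithm has a smaller exponent on this class.

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 constructs two estimators, whose properties and optimality are stated in Section 5. Section 6 treats empirical risk minimization, and Section 7 concludes. The proofs are in the Appendix.

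## 2. A Review of Related Studies

Incomplete U-statistics originate with Blom (1976). Their theory was developed by Janson (1984), Clémençon et al. (2016), Chen and Kato (2019) and Shao et al. (2023). Block versions were studied by Lin and Xi (2010), Vogel et al. (2019) and Chen and Peng (2021). These designs do not depend on the data, so the variance bound above applies to them.

Faster methods exploit structure that is supplied to the algorithm. The closest work is that of Kong and Zheng (2021), who stratify the data by sorting or clustering and obtain polynomial savings for Lipschitz kernels. Domingo-Enrich et al. (2023) accelerate two-sample tests with positive definite kernels, and Backurs et al. (2021) approximate sums of kernel matrices. Chen, Zhang and Liu (2025) study exact computation for kernels with a given product form. Our second exponent has the form of Bakhvalov's (1959) rate for randomized integration, where the approximating spaces are known. We are not aware of matching bounds for general degree when these spaces must be learned from kernel values.

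Several of our tools are known. Sampling columns according to their residuals is due to Frieze et al. (2004) and Deshpande et al. (2006), whose algorithms read the whole matrix. Sublinear versions exist under positive definiteness (Musco and Woodruff, 2017) and incoherence (Krishnamurthy and Singh, 2013); we assume neither. We also use weighted least squares (Cohen and Migliorati, 2017), an iterated Monte Carlo correction in the spirit of Krieg (2019), and the sparse grids of Smolyak (1963). The lower bound uses Bakhvalov's method of random signs.

## 3. Preliminaries and Problem Formulation

### 3.1 U-statistics and Their Spectral Tails

Let $Z_1,\dots,Z_N$ be i.i.d. with law $P$, and let $h$ be a symmetric kernel of degree $q\ge2$ with $|h|\le1$. Write $\vartheta=\mathbb Eh(Z_1,\dots,Z_q)$, and let $U_N$ be the average of $h$ over all tuples of distinct indices.

An algorithm may inspect the data, randomize, and evaluate $h$ at adaptively chosen tuples. Costs are worst-case counts in exact real arithmetic, with one unit for an evaluation or a random draw. Throughout, $N$ is sufficiently large, constants may depend on $q$ and $\beta$, and $\widetilde O$ hides powers of $\log N$.

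For $Y=(Z_2,\dots,Z_q)$, define the *spectral tail*

$$\tau(m)^2=\min_{\dim E\le m}\mathbb E\,\mathrm{dist}^2\big(h(\cdot,Y),E\big),\qquad E\subset L^2(P).$$

This is the sum of the squared singular values, beyond the $m$-th, of the integral operator that separates one argument of $h$ from the others.

Let $A(i_1,\dots,i_q)$ equal $h(Z_{i_1},\dots,Z_{i_q})$ for distinct indices, and zero otherwise. Norms and inner products on finite sets refer to the uniform probability measure. The *sections* of $A$ are the vectors $a_y=A(\cdot,y)$, $y\in[N]^{q-1}$. With $\mathbb E_y$ denoting the uniform average, put

$$e(V)=\mathbb E_y\,\mathrm{dist}^2(a_y,V),\qquad \tau_N(m)^2=\min_{\dim V\le m}e(V).$$

Then

$$\mathbb E\tau_N(m)^2\le\tau(m)^2+q^2m/N. \tag{1}$$

To see this, take an orthonormal basis $u_j$ of the optimal $E$, and evaluate $\sum_ju_j(z)\langle u_j,h(\cdot,y)\rangle$ on the sample. At distinct indices, its expected squared error is $\tau(m)^2$. The other tuples form a fraction at most $q^2/N$. There the squared error is at most $\sum_ju_j(z)^2$, whose mean is at most $m$.

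### 3.2 Examples

**Example 1 (Factorizable kernels).** For a possibly asymmetric kernel, say that $\gamma(h)\le c$ if, for each choice of one argument $z$,

$$h(z,y)=\langle\phi(z),\psi(y)\rangle,\qquad \|\phi\|\le1,\quad\|\psi\|\le c,$$

in some Hilbert space. Direct sums and tensor products show that $\gamma$ is subadditive and submultiplicative, and symmetrization does not increase it. Thus $\gamma$ is finite for polynomials and exponentials of bounded positive definite kernels $k(z_i,z_j)$. Examples include the degree-four kernel of the Hilbert–Schmidt independence criterion with Gaussian kernels, and the triplet loss

$$I\{y_1=y_2\ne y_3\}\exp\big[\theta\{k(x_1,x_3)-k(x_1,x_2)\}\big]$$

for labelled observations $z_i=(x_i,y_i)$.

If $\gamma(h)\le1$, the map $w\mapsto\langle\phi(\cdot),w\rangle$ into $L^2(P)$ has Hilbert–Schmidt norm at most one. Its $(m+1)$-th squared singular value is at most $1/m$, so $\tau(m)^2\le1/m$. The same argument for the empirical distribution, followed by zeroing the repeated indices, gives

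$$\tau_N(m)^2\le2/m+q^2/N\quad\text{for every data set.} \tag{2}$$

**Example 2 (Indicator kernels).** Suppose that the sections are indicators of a class of VC dimension $v$. By Haussler (1995), this class is covered by $m$ balls of $L^1(P)$ radius $C_vm^{-1/v}$. Hence $\tau(m)^2\le C_vm^{-1/v}$.

**Example 3 (Smooth kernels).** If the sections are uniformly $\alpha$-Hölder functions of $d$ bounded coordinates, piecewise polynomials give $\tau(m)^2=O(m^{-2\alpha/d})$. These coordinates may be latent.

## 4. Estimation from a Limited Number of Evaluations

Fix a budget $B\in[N,N^q]$ and an integer $m\ge1$ with $Nm\le B$ and $m^q\le B$. Put

$$T=\lceil\log_2B\rceil,\qquad\Lambda=\lceil\log^3N\rceil,\qquad s=1+16q(T+1)\Lambda^3m=\widetilde O(m).$$

Let $V$ be a space of functions on a finite set, with dimension at most $D$. Denote its orthogonal projection by $\Pi$, and the kernel of $\Pi$ by $k_V$. A probability density $\rho$ is *$D$-admissible* if

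$$\rho\ge1/2,\qquad k_V(x,x)\le8D\rho(x).$$

If $\tilde k(x)$ approximates $k_V(x,x)$ within a factor of two, then $\rho=(1+\tilde k/\mathbb E_x\tilde k)/2$ is $D$-admissible.

Draw $\lceil64D\log(3D\Lambda)\rceil$ independent nodes $x_i$ from $\rho$. The *fit* $Jf$ is the least-norm minimizer of $\sum_i\{f(x_i)-g(x_i)\}^2/\rho(x_i)$ over $g\in V$. It is linear in $f$ and reads $f$ only at the nodes.

### 4.1 The SG-U Estimator

The sparse-grid (SG-U) estimator uses $m=\lfloor\min(B/N,B^{1/q})\rfloor$, so its only input is the budget.

**Step 1: selection of sections.** Start with $V$ equal to the constant functions on $[N]$. For $t=0,\dots,T$, perform the following round with $\lambda=2^{-t}$.

1. Compute an $s$-admissible density $\rho$ and a fit $J$. Write $R_y=a_y-Ja_y$.
2. Form $b=\lceil200B/m^2\rceil$ independent batches. In each batch, draw $x_1,\dots,x_s$ from $\rho$ and independent signs $\xi_1,\dots,\xi_s$. These define the probe
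$$\zeta(y)=s^{-1/2}\sum_{i=1}^s\xi_iR_y(x_i)/\sqrt{\rho(x_i)}.$$
3. In each batch, draw $s$ uniform candidates $y$. Give each candidate an independent Poisson count with mean $\zeta(y)^2/(\lambda bs)$, and mark it if the count is positive.
4. If the total number of marks over all rounds exceeds $s-1$, end Step 1. Otherwise, read the marked sections and add them to $V$.

Sharing one probe within a batch allows a candidate to be examined in $\widetilde O(s)$ operations.

**Step 2: one-variable rules.** For $n=2^l$, construct a weight vector $w_l$ such that $\langle w_l,f\rangle$ estimates $\langle1,f\rangle$. If $n\ge N$, take $w_l=1$. If $n<\min(N,16s)$, use the average over $n$ uniform draws.

In the remaining case, take an $s$-admissible density for the final $V$. Let $\Psi_1,\Psi_2,\dots$ be independent copies of the operator defined by

$$\langle\Psi r,f\rangle=\frac1n\sum_{i=1}^n\frac{r(x_i)f(x_i)}{\rho(x_i)},\qquad x_i\sim\rho.$$

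With $T'=\lceil(q+1)\log_2N\rceil+2$, set

$$r_0=1,\qquad r_t=r_{t-1}-\Pi\Psi_tr_{t-1},\qquad w_l=\sum_{t=1}^{T'}\Psi_tr_{t-1}. \tag{3}$$

In all cases, $w_l$ has at most $T'2^l$ nonzero entries.

**Step 3: combination.** Put $\Delta_l=w_l-w_{l-1}$, with $w_{-1}=0$. Given $V$, take $q$ independent copies of this sequence. Let $L$ be the smallest integer with $2^L\ge\max\{(32s)^q,B\Lambda^{q+2}\}$, and compute

$$\frac{N^q}{N(N-1)\cdots(N-q+1)}\sum_{l_1+\dots+l_q\le L}\big\langle A,\Delta^{(1)}_{l_1}\otimes\dots\otimes\Delta^{(q)}_{l_q}\big\rangle. \tag{4}$$

The estimator $\widetilde U_N$ is the median of $\lceil C\log N\rceil$ independent runs of Steps 1–3, truncated to $[-1,1]$.

### 4.2 The CV-U Estimator

The control-variate (CV-U) estimator uses more arithmetic, but detects rarer features of the kernel. Fix $G=O(\log N)$ product sets $I_1\times\dots\times I_q$, each with pairwise disjoint factors, that cover all tuples of distinct indices. Such a cover exists because a random $q$-coloring covers any given tuple with probability $q^{-q}$.

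On each product set, maintain one space $V_j$ for each coordinate, starting from the constants. For $\lambda=2^{-t}$, $t=0,\dots,T$, perform the following round.

1. Fit $A$ in $V_1\otimes\dots\otimes V_q$, using an $s^q$-admissible density. Call the fit $\widehat A$, and its truncation to $[-1,1]$ $\bar A$.
2. Draw a Poisson process of tuples with intensity $\Gamma/\lambda$ relative to the uniform probability measure, where
$$\Gamma=2(A-\bar A)^2+2(\bar A-\widehat A)^2.$$
The first part is obtained by thinning a process of intensity $8/\lambda$. Abort the run with output zero if that process has more than $16\Lambda B$ points. The second part needs no evaluations.
3. If more than $s-1$ tuples have been drawn in total, end the rounds. Otherwise, read the $q$ sections through each new tuple and add them to the respective spaces.

Fit once more, and assign to each tuple the fitted value from the first product set containing it. Add the exact average of these fitted values to the average residual at $\lceil B\Lambda^4\rceil$ uniformly drawn tuples of distinct indices. The estimator $\widehat U_N$ is the truncated median of $\lceil C\log N\rceil$ runs.

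## 5. Theoretical Results

We use the following conditions.

**Condition 1** The kernel $h$ is symmetric, and $|h|\le1$.

**Condition 2** For some $\beta>0$, $\tau(m)^2\le m^{-\beta}$ for all $m\ge1$.

The two upper bounds hold for arbitrary spectra.

**Theorem 1** *Let Condition 1 hold, let $B\in[N,N^q]$, and let $m=\lfloor\min(B/N,B^{1/q})\rfloor$. The SG-U estimator uses $\widetilde O(B)$ evaluations and $\widetilde O(B+m^3)$ operations, which is $\widetilde O(B)$ for $q\ge3$. For every data set,*

$$\mathbb E\big[(\widetilde U_N-U_N)^2\mid Z_1,\dots,Z_N\big]\le\frac{\tau_N(m)^2+m^2/B}{B\log N}.$$

**Theorem 2** *Let Condition 1 hold, let $B\in[N,N^q]$, and let $1\le m\le\min(B/N,B^{1/q})$. The CV-U estimator uses $\widetilde O(B)$ evaluations, and*

$$\mathbb E(\widehat U_N-U_N)^2\le\frac{\tau(m)^2+m/B}{B\log N}.$$

Define

$$Q^*(N,\varepsilon)=\max\left\{(N^\beta/\varepsilon^2)^{1/(1+\beta)},\ \varepsilon^{-2q/(q+\beta)},\ \varepsilon^{-2(1+\beta)/(1+2\beta)}\right\}. \tag{5}$$

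Let $\mathcal C(\varepsilon)$ consist of the pairs $(h,P)$ that satisfy Conditions 1 and 2 and have $\mathrm{Var}(U_N)\le\varepsilon^2$.

**Theorem 3** *For every $D_0\ge1$ there is $c>0$ such that the following holds for large $N$ and $N^{-q/2}\le\varepsilon\le N^{-1/2}$. Every estimator $\widehat\vartheta$ that uses at most $cQ^*(N,\varepsilon)$ evaluations satisfies*

$$\sup_{\mathcal C(\varepsilon)}\mathbb E(\widehat\vartheta-\vartheta)^2>D_0\varepsilon^2.$$

*This remains true if $P$ is known and $h$ may be evaluated outside the sample.*

Together, the three theorems give our main result.

**Corollary 4** *Let $N^{-q/2}\le\varepsilon\le N^{-1/2}$. Up to powers of $\log N$, $Q^*(N,\varepsilon)$ evaluations are necessary and sufficient for each of the following tasks:*

*(i) computing $U_N$ with mean squared error $\varepsilon^2$, uniformly under Conditions 1 and 2;*

*(ii) estimating $\vartheta$ with mean squared error $4\varepsilon^2$, uniformly over $\mathcal C(\varepsilon)$.*

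*If $q\ge3$ and $\varepsilon\ge1/N$, both tasks can be carried out in $\widetilde O(Q^*)$ operations.*

For factorizable kernels, the running time is nearly optimal over the whole range of $\varepsilon$.

**Corollary 5** *Let $q\ge3$, $N^{-q/2}\le\varepsilon\le N^{-1/2}$, and let $h$ be symmetric with $\gamma(h)\le1$. For every data set, $U_N$ can be computed with mean squared error $\varepsilon^2$ in*

$$\widetilde O\big(\sqrt N/\varepsilon+\varepsilon^{-2q/(q+1)}\big)$$

*operations. Up to logarithmic factors, this many evaluations are necessary in the worst case over these kernels.*

**Remark 6** *The kernels in Theorem 3 depend on $N$, and their lower-order projections are small but need not vanish. The theorem does not exclude faster methods for a particular kernel, or for algorithms that are promised exact degeneracy.*

## 6. An Iterative Algorithm for Empirical Risk Minimization

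Let $\ell(\theta;z_1,\dots,z_q)$ be a symmetric loss, and let $\mathcal L_N(\theta)$ be its U-statistic. The minimizer $\widehat\theta_N$ of $\mathcal L_N$ over $\Theta\subset\mathbb R^p$ is the global U-estimator.

**Condition 3** The dimension $p$ is fixed, and $\Theta$ is compact and convex, with the population minimizer $\theta^*$ in its interior. The loss is twice continuously differentiable, with $|\partial_a\ell|\le1$ for $a\le p$ and $\|\nabla^2\ell\|_2\le\lambda_+$.

**Condition 4** For a constant $\lambda_->0$, the event $\mathcal E_N=\{\nabla^2\mathcal L_N\succeq\lambda_-I\text{ on }\Theta\}$ has probability tending to one.

Constants in this section may also depend on $p$, $\Theta$ and $\lambda_\pm$. From any $\theta_0\in\Theta$, iterate

$$\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\widetilde g_t/\lambda_+),$$

where $\widetilde g_t$ consists of fresh SG-U estimates of the coordinates of $\nabla\mathcal L_N(\theta_t)$. Let $\widetilde\theta_N$ be the result of $\lceil C\log N\rceil$ iterations.

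### 6.1 Properties of the Estimator

Write $\tau_a$ and $\tau_{N,a}$ for the spectral tails of $\partial_a\ell(\theta^*;\cdot)$. Spectral information is needed only at $\theta^*$.

**Theorem 7** *Let Conditions 3 and 4 hold, with $B$ and $m$ as in Theorem 1. On $\mathcal E_N$,*

$$\mathbb E\big[\|\widetilde\theta_N-\widehat\theta_N\|_2^2\mid Z_1,\dots,Z_N\big]\le C\,\frac{\sum_a\tau_{N,a}(m)^2+m^2/B+\|\widehat\theta_N-\theta^*\|_2^2}{B\log N}. \tag{6}$$

*If $\tau_a(m)^2=O(m^{-\beta})$ for every $a$, and $B=N^\kappa$ with*

$$\kappa=\max\left\{\frac{\beta+2}{\beta+1},\frac{2q}{q+\beta}\right\}<2,$$

*then $\widetilde\theta_N-\widehat\theta_N=o_{\mathbb P}(1/N)$. The algorithm uses $\widetilde O(N^\kappa)$ gradient evaluations, and $\widetilde O(N^\kappa)$ operations if $q\ge3$.*

Thus $\widetilde\theta_N$ inherits any limit law of $\widehat\theta_N$ at scale $N^{-1/2}$ or $N^{-1}$, and the user need not know which scale applies. The exponent is optimal for reproducing $\widehat\theta_N$ with mean squared error $O(N^{-2})$ uniformly over such losses. Indeed, $\ell=(\theta-h)^2/4$ on $[-1,1]$ gives $\widehat\theta_N=U_N$, so Theorem 3 applies, and $Q^*(N,1/N)=N^\kappa$.

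### 6.2 Time Complexity

| Degree $q$ | Decay $\beta$ | Accuracy $\varepsilon$ | Data-independent design | Optimal cost |
|---|---|---|---|---|
| 3 | 1 | $N^{-1}$ | $N^2$ | $N^{3/2}$ |
| 4 | 1 | $N^{-1}$ | $N^2$ | $N^{8/5}$ |
| 3 | 4 | $N^{-1}$ | $N^2$ | $N^{6/5}$ |
| 3 | 1 | $N^{-3/2}$ | $N^3$ | $N^{9/4}$ |
| 3 | 4 | $N^{-3/2}$ | $N^3$ | $N^{5/3}$ |

Table 1: Numbers of evaluations, up to logarithms. The last column is also the running time in the first three rows, and in the fourth row for factorizable kernels. The fifth row counts evaluations only.

## 7. Conclusions

For bounded kernels with polynomial spectral decay, the worst-case number of evaluations needed to match a complete U-statistic is given by (5), up to logarithms. Under the conditions of Theorem 7, the variance inflation of divide-and-conquer estimators can therefore be avoided with subquadratically many evaluations.

The results have three limitations. The logarithmic factors are large, and we make no claim about practical speed. A running time of order $Q^*$ is not established in all regimes. Finally, the algorithms use tuples from across the sample, and we have not bounded their communication cost.

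## Appendix A.

Except in Section A.4 and where stated, the data are fixed and expectations refer to the algorithm.

### A.1 Lemmas Common to Both Estimators

**Lemma 8** *Let $\rho$ be $D$-admissible. For the $n$ nodes of the fit, put $\|f\|_S^2=n^{-1}\sum_if(x_i)^2/\rho(x_i)$. The event*

$$\mathcal E=\{\|g\|_S^2\ge\|g\|^2/2\text{ for all }g\in V\}$$

*has probability at least $1-1/\Lambda$. For every $f$, $\mathbb E[\|f-Jf\|^2I_{\mathcal E}]\le2\,\mathrm{dist}^2(f,V)$.*

**Proof** The empirical Gram matrix of an orthonormal basis of $V$ is an average of $n$ independent positive semidefinite matrices, with mean $I$ and norm at most $8D$. By the matrix Chernoff inequality (Tropp, 2012), its least eigenvalue is below $1/2$ with probability at most $De^{-n/(64D)}\le1/\Lambda$.

Let $f^\perp=f-\Pi f$. The vector of empirical inner products of $f^\perp$ with the basis is centered, with second moment at most $8D\|f^\perp\|^2/n$. On $\mathcal E$, the inverse Gram matrix has norm at most two. Hence

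$$\mathbb E[\|Jf-\Pi f\|^2I_{\mathcal E}]\le32D\|f^\perp\|^2/n\le\|f^\perp\|^2,$$

and the claim follows by orthogonality. ■

The next lemma is the argument of Frieze et al. (2004) and Deshpande et al. (2006), in the form that we need.

**Lemma 9** *Let $v(y)\in\mathbb R^m$ collect the leading orthonormal right singular functions of a family of sections $a_y$, and let $\tau_0^2$ be the corresponding tail. Suppose that $a_y-R_y\in V$ for all $y$, and put $F(y)=R_y\otimes v(y)$. Let $\omega$ be a finite measure, and let $V'$ contain $V$ and the sections in the support of $\omega$. Then*

$$e(V')\le\tau_0^2+\Big\|\int F\,d\omega-\mathbb E_yF\Big\|^2.$$

**Proof** Put $u_j=\mathbb E_y[a_yv_j(y)]$ and

$$\widehat u_j=\mathbb E_y[(a_y-R_y)v_j(y)]+\int R_yv_j(y)\,d\omega\in V'.$$

Orthogonality in $y$ gives $\mathbb E_y\|a_y-\sum_j\widehat u_jv_j(y)\|^2=\tau_0^2+\sum_j\|\widehat u_j-u_j\|^2$. The last sum is the stated squared norm. If there are fewer than $m$ sections, use all the singular functions. ■

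**Lemma 10** *Consider either selection procedure of Section 4, with a nonincreasing error $e$ that is initially at most $q$. Let $\eta\ge m/B$. Suppose that, given the past, each round has the following properties.*

*(a) It produces a residual $R$ and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-2/\Lambda$ and $\mathbb E[\|R\|^2I_{\mathcal E}]\le2e$.*

*(b) Given the fit, on $\mathcal E$, the expected number of new sections per space is at most $2\|R\|^2/\lambda$. Adding all of them gives expected error at most $\eta+qm\lambda$.*

*Then the final error is at most $4q\Lambda\eta$, with probability at least $1-5(T+1)/\Lambda$.*

**Proof** The claim is immediate if $\eta>m$. Otherwise, let $t^*\le T$ be the largest $t$ with $m2^{-t}\ge\eta$. We show by induction that the error before round $t$ is at most $4q\Lambda m2^{-t}$, for $t\le t^*+1$. This holds for $t=0$.

Assume it for some $t\le t^*$, and apply Markov's inequality three times. Outside an event of probability $5/\Lambda$,

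- $\|R\|^2\le8q\Lambda^2m\lambda$;
- there are at most $16q\Lambda^3m$ new sections per space;
- the new error is at most $\Lambda(q+1)m\lambda\le4q\Lambda m2^{-t-1}$.

By the choice of $s$, the cap is not exceeded during these rounds. Finally, $m2^{-t^*-1}<\eta$, and later rounds cannot increase the error. ■

### A.2 Proofs Related to SG-U

We use a standard fact from randomized linear algebra (Rokhlin and Tygert, 2008; Drineas et al., 2012; Woodruff, 2014). Given $s$ vectors spanning $V\subset\mathbb R^N$, $\widetilde O(Ns+s^3)$ operations produce the following, with probability at least $1-1/N$:

- all values $k_V(x,x)$, within a factor of two;
- a preconditioner with which $\Pi$ can be applied to relative accuracy $\delta$ in $O((Ns+s^2)\log(1/\delta))$ operations.

**Lemma 11** *With probability $1-o(1)$, Step 1 returns a space with $e(V)\le4q\Lambda\eta$, where $\eta=\tau_N(m)^2+m^2/B$.*

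**Proof** We verify the hypotheses of Lemma 10. Part (a) follows from Lemma 8 and the preceding fact, with $\mathcal E$ including the admissibility of $\rho$.

Fix a fit on $\mathcal E$. Since $|a_y|\le1$ and $\rho\ge1/2$,

$$\|Ja_y\|^2\le2\|Ja_y\|_S^2\le2\|a_y\|_S^2\le4.$$

Put $p_y=\|R_y\|^2$. Then $p_y\le9$, and

$$R_y(x)^2\le2+8k_V(x,x)\le68s\rho(x).$$

The probe is a sum of independent centered terms, so

$$\mathbb E\zeta(y)^2=p_y,\qquad\mathbb E\zeta(y)^4\le3p_y^2+68p_y\le95p_y. \tag{7}$$

In particular, the expected number of marks is at most $\mathbb E_yp_y/\lambda=\|R\|^2/\lambda$.

Let $y_i$ be the candidates and $\nu_i$ their Poisson counts. Apply Lemma 9 with $\omega=\lambda\sum_i\nu_i\delta_{y_i}/p_{y_i}$, omitting sections with $p_y=0$. Then $\int F\,d\omega$ is unbiased for $\mathbb E_yF$. Note that $\|F(y)\|^2=p_y|v(y)|^2$ and $\mathbb E_y|v(y)|^2\le m$. The law of total variance gives three terms.

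The Poisson counts, given the probes and candidates, contribute

$$\lambda\,\mathbb E\big[\zeta^2\|F\|^2/p_y^2\big]\le\lambda m.$$

The candidates, given the probes, contribute at most

$$(bs)^{-1}\mathbb E\big[\zeta^4\|F\|^2/p_y^2\big]\le95m/(bs)\le95/b.$$

The probes contribute at most

$$b^{-1}\mathbb E\Big\|\mathbb E_y\Big[\frac{\zeta(y)^2R_y}{p_y}\otimes v(y)\Big]\Big\|^2\le b^{-1}\mathbb E_y\frac{\mathbb E\zeta(y)^4}{p_y}\le\frac{95}b.$$

The first inequality in the last display is Bessel's inequality for the orthonormal functions $v_j$. The total is at most $\lambda m+m^2/B$, which proves part (b). ■

**Lemma 12** *If $n=2^l\ge16s$ and $\rho$ is $s$-admissible, then*

$$\mathbb E\langle w_l-1,f\rangle^2\le\big(8\|f-\Pi f\|^2+N^{-q}\|f\|^2\big)/n.$$

**Proof** We may assume that $n<N$. All the $r_t$ in (3) lie in $V$. We claim that

$$\mathbb Er_t(x)^2\le2^{1-t}\rho(x)\quad\text{for all }x. \tag{8}$$

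This holds for $t=0$. Given $r_{t-1}$, the value $\Pi\Psi_tr_{t-1}(x)$ is an average of $n$ independent terms with mean $r_{t-1}(x)$. By induction,

$$\mathbb Er_t(x)^2\le\frac1n\,\mathbb E_{x'}\Big[k_V(x,x')^2\,\frac{\mathbb Er_{t-1}(x')^2}{\rho(x')}\Big]\le\frac{2^{2-t}k_V(x,x)}n\le2^{1-t}\rho(x).$$

Since $\Pi w_l=1-r_{T'}$, we have, with $f^\perp=f-\Pi f$,

$$\langle w_l-1,f\rangle=-\langle r_{T'},f\rangle+\sum_{t=1}^{T'}\langle\Psi_tr_{t-1},f^\perp\rangle.$$

The summands are martingale differences, because $\langle r_{t-1},f^\perp\rangle=0$. By (8), their second moments add up to at most $4\|f^\perp\|^2/n$. The first term has second moment at most $2^{1-T'}\|f\|^2\le N^{-q-1}\|f\|^2/2$. Now use $(a+b)^2\le2a^2+2b^2$. ■

**Proof of Theorem 1** We first take the projections in (3) to be exact. Condition on $V$ and on an admissible $\rho$. All increments satisfy, as quadratic forms,

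$$\mathbb E[\Delta_l\Delta_l^*]\preceq C2^{-l}I.$$

If $2^l\ge32s$, Lemma 12 gives the stronger bound

$$\mathbb E[\Delta_l\Delta_l^*]\preceq C2^{-l}(I-\Pi+N^{-q}I).$$

The increments sum to the constant function $1$, and they vanish for $l>\lceil\log_2N\rceil$. Without the restriction on the indices, (4) would therefore equal $U_N$. The error is the sum of $O(\log^qN)$ omitted terms.

Each omitted term has some $l_j>L/q$, so that $2^{l_j}>32s$. Its second-moment operator is a tensor product, by independence. Use the stronger bound in coordinate $j$ and the weaker bound in the others. By symmetry, applying $I-\Pi$ to $A$ in any one coordinate gives squared norm $e(V)$. The term thus has second moment at most $C2^{-L}\{e(V)+N^{-q}\}$. By Minkowski's inequality, the mean squared error of (4) is at most

$$C(\log N)^{2q}\,2^{-L}\{e(V)+N^{-q}\}.$$

Combine this with Lemma 11, the bound $\eta\ge N^{-q}$ and the choice of $L$. With probability $1-o(1)$, one run has squared error at most $\eta/(4B\log N)$.

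Each $\Psi_t$ has norm at most $2N$, and (3) has $O(\log N)$ steps. Applying $\Pi$ to accuracy $\exp(-C\log^2N)$ therefore changes (4) by at most $N^{-3q}$. Each run then has squared error at most $\eta/(2B\log N)$ with probability at least $3/4$. The median has the same accuracy except with probability $N^{-3q}$. Since it is truncated and $\eta/B\ge N^{-2q}$, the error bound follows.

It remains to count the cost.

- Reading the selected sections takes at most $Ns=\widetilde O(B)$ evaluations.
- The densities, least-squares matrices and rules take $\widetilde O(Ns+s^3)$ operations.
- A probe is a linear functional of $\widetilde O(s)$ entries of $a_y$. Its coefficients are found in $\widetilde O(s^2)$ operations, by combining $s$ rows of the stored sections and multiplying by the least-squares matrix. All batches therefore cost $\widetilde O(bs^2)=\widetilde O(B)$.
- Each term in (4) involves at most $(2T')^q2^L=\widetilde O(B)$ entries. ■

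### A.3 Proofs Related to CV-U

**Proof of Theorem 2** Fix one product set. Let $e$ be the sum of the errors of $V_1,\dots,V_q$ in their own coordinates. Let $\eta$ be $m/B$ plus the sum of the $q$ corresponding squared rank-$m$ tails. The coordinate projections commute, so

$$\mathrm{dist}^2(A,V_1\otimes\dots\otimes V_q)\le e.$$

Lemma 8 now gives part (a) of Lemma 10, with $R=A-\widehat A$.

Since $\bar A$ lies between $A$ and $\widehat A$, we have $R^2\le\Gamma\le2R^2$. The expected number of tuples drawn is thus at most $2\|R\|^2/\lambda$. In coordinate $j$, their sections form a Poisson process of intensity $p_y/\lambda$, where $p_y\ge\|R_y\|^2$ is the average of $\Gamma$ along the section. The sections of $\widehat A$ in this coordinate lie in $V_j$.

Apply Lemma 9 with $\omega=\lambda\sum_i\delta_{y_i}/p_{y_i}$. The integral is unbiased, with variance

$$\lambda\,\mathbb E_y[\|F(y)\|^2/p_y]\le\lambda m.$$

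Summing over $j$ proves part (b). The probability of an abort is at most $(T+1)/\Lambda$, by Markov's inequality. Lemmas 8 and 10 show that the final fit has squared error at most $8q\Lambda^2\eta$, except with probability $O(T/\Lambda)$.

Let $H$ be the sum of the quantities $\eta$ over the $G$ product sets. As $GT/\Lambda\to0$, the combined fit has mean squared residual at most $8q\Lambda^2H$ with probability $1-o(1)$. By Chebyshev's inequality, a run then has squared error at most $H/(B\Lambda)$ with probability $1-o(1)$. The truncated median has conditional mean squared error at most $H/(B\Lambda)+4N^{-3q}$.

The product sets are fixed and contain no repeated indices. The argument for (1) therefore bounds the expectation of each squared tail, over the data, by $\tau(m)^2$. Hence $\mathbb EH\le qG\{\tau(m)^2+m/B\}$, which gives the error bound. The number of evaluations is $\widetilde O(s^q+Ns+B)=\widetilde O(B)$. ■

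### A.4 Proof of the Lower Bound

**Proof of Theorem 3** Let $P$ be uniform on $[0,1]$. Divide the $j$-th axis of $[0,1]^q$ into $d_j$ equal intervals, which gives $M=\prod_jd_j$ boxes. Let $g=a\sigma_i$ on box $i$. The $\sigma_i$ are independent, equal to each of $\pm1$ with probability $f/2$ and to zero otherwise. Let $h$ be the symmetrization of $g$, so that $\vartheta=(a/M)\sum_i\sigma_i$.

For an integer $b\ge1$ and constants $D\ge D'\ge1$, consider three families.

| Family | $(d_1,\dots,d_q)$ | $m$ | $f$ |
|---|---|---|---|
| I | $(\lfloor N/D\rfloor,b,\dots,b)$ | $b^{q-1}$ | $1$ |
| II | $(b,\dots,b)$ | $b$ | $1$ |
| III | $(b,\dots,b)$ | $b^{q/(1+\beta)}$ | $m^{-\beta}=m/M$ |

In each family, $Mf\ge1$. Set $a^2f=c_0m^{-\beta}$, where $c_0=(160q)^{-\beta}/160$. Then $a\le1$.

Take the largest $b$ with $m^{-\beta}/M\ge D'\varepsilon^2$. The value $b=1$ is feasible for large $N$, because $\varepsilon^2\le1/N$. Maximality gives

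$$D'\varepsilon^2\le m^{-\beta}/M\le C_1D'\varepsilon^2, \tag{9}$$

where $C_1$ depends only on $q$ and $\beta$. Since $\varepsilon^{-2}\le N^q$, we have $b=o(N)$ in each family, and so $d_j\le N/D$. Solving (9) shows that $M$ has the order of the first, second and third term of (5) in families I, II and III, respectively.

*Membership in the class.* Except with probability $1/160$, at most $160Mf$ boxes are nonzero. On this event,

$$\|h\|^2\le160a^2f=(160qm)^{-\beta}.$$

The sections of $g$ in coordinate $j$ span a space whose dimension is at most each of $d_j$, $M/d_j$ and the number of nonzero boxes. In every family, this dimension is at most $160m$. The sections of $h$ therefore span a space of dimension at most $160qm$. The squared tail vanishes from that dimension on, and is at most $\|h\|^2$ before it. This proves Condition 2.

Hoeffding's (1948) variance formula and Jensen's inequality give

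$$\mathrm{Var}(U_N)\le C\sum_{\emptyset\ne S\subset[q]}N^{-|S|}\big\|\mathbb E[g\mid Z_S]\big\|^2.$$

The squared norm has mean $(a^2f/M)\prod_{j\in S}d_j$ over the $\sigma_i$. By (9), the mean of $\mathrm{Var}(U_N)$ is at most $CD'\varepsilon^2/D$. If $D/D'$ is large enough, Markov's inequality shows that $(h,P)\in\mathcal C(\varepsilon)$ with probability at least $1-1/80$.

*The error of an algorithm.* One evaluation of $h$ is determined by at most $q!$ of the $\sigma_i$. Reveal those variables to the algorithm. After at most $M/(2q!)$ evaluations, at least $M/2$ variables are unrevealed. Given the data and the history, they retain their original joint law.

Their sum $X$ is symmetric, with variance $v\ge Mf/2\ge1/2$. Also, $\mathbb EX^4\le3v^2+v\le5v^2$. The Paley–Zygmund inequality gives $\mathbb P(X^2\ge v/2)\ge1/20$. By symmetry, $\mathbb P\{(X-x)^2\ge v/2\}\ge1/40$ for every real $x$.

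With probability at least $1/80$, the kernel therefore belongs to the class and

$$(\widehat\vartheta-\vartheta)^2\ge\frac{a^2f}{4M}\ge\frac{c_0D'\varepsilon^2}4.$$

Choose $D'>320D_0/c_0$, and then choose $D$. Using the family with the largest $M$ completes the proof. ■

### A.5 Proofs of the Remaining Results

**Proof of Corollary 4** Take $B=Q^*$, which lies in $[N,N^q]$, and

$$m=\big\lfloor\min\{B/N,B^{1/q},B^{1/(1+\beta)}\}\big\rfloor.$$

Then $m/B\le m^{-\beta}$, and $m^{-\beta}/B\le2^\beta\varepsilon^2$ by (5). Theorem 2 solves task (i). Any solution of (i) solves (ii), by the triangle inequality. Theorem 3 with $D_0=4$ gives necessity for both tasks.

For the running time, use Theorem 1 with the same $B$. Its value of $m$ is at least the one above, and $m/B\le1/N$. By (1), its mean squared error is at most $C(\varepsilon^2+N^{-2})/\log N$. This is at most $\varepsilon^2$ when $\varepsilon\ge1/N$. ■

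**Proof of Corollary 5** Apply Theorem 1 with $B=\max\{\sqrt N/\varepsilon,\varepsilon^{-2q/(q+1)}\}$. Since $m\le N$ and $m^3\le B$, (2) gives $\tau_N(m)^2+m^2/B\le C/m$. Also, $1/(mB)\le2\varepsilon^2$. This proves the upper bound.

For necessity, use families I and II with $\beta=1$. Separating any one argument of $g$ gives a matrix with entries bounded by $a$, and with at most $m$ rows or at most $m$ columns. Factoring through the smaller dimension gives $\gamma(h)\le\gamma(g)\le a\sqrt m\le1$. ■

**Proof of Theorem 7** On $\mathcal E_N$, the exact projected gradient step fixes $\widehat\theta_N$ and contracts distances by the factor $1-\lambda_-/\lambda_+$. Each gradient coordinate is $\lambda_+$-Lipschitz in $\theta$. Its empirical tail at $\theta$ is therefore at most $\tau_{N,a}(m)+\lambda_+\|\theta-\theta^*\|_2$.

Let $D_t^2$ be the conditional mean of $\|\theta_t-\widehat\theta_N\|_2^2$, and let $H^2$ be the numerator in (6). Theorem 1, applied given $\theta_t$, and Minkowski's inequality yield

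$$D_{t+1}\le(1-\lambda_-/\lambda_+)D_t+C(B\log N)^{-1/2}(H+D_t).$$

For large $N$, the total coefficient of $D_t$ is at most $1-\lambda_-/(2\lambda_+)$. Since $H^2\ge1/B\ge N^{-q}$, the initial error is absorbed after $C\log N$ steps. This proves (6).

Now let $B=N^\kappa$. Then $m^{-\beta}/B=O(N^{-2})$ and $m/B\le1/N$. Strong convexity gives

$$\|\widehat\theta_N-\theta^*\|_2\le\|\nabla\mathcal L_N(\theta^*)\|_2/\lambda_-=O_{\mathbb P}(N^{-1/2}).$$

Together with (1), these bounds show that the right side of (6) is $O_{\mathbb P}(N^{-2}/\log N)$. The cost follows from Theorem 1. ■
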